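\documentclass[conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eos}{\hfill$\diamond$}

\begin{document}
\title{Exact Admission Control for Backlogged Flows\\
without Knowledge of the Capacity Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A new link asks a single-hop wireless network for a given rate, and the
flows already admitted must keep theirs. Jaramillo and Ying answered such
requests with a max-weight scheduler and a local allocator, up to errors
that vanish only in a limit of the parameters. For backlogged sources and
known channel means, we prove that a variant whose queues count
transmission attempts has no rate error at finite parameter values. Each
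existing flow gets its rate, the new link gets the largest part of its
request that is compatible with this, and every link's expected deliveries
stay within a constant of their target for all time. No slack or
nondegeneracy is assumed. The parameters and the constant can be chosen as
functions of the number $n$ of links alone, of size $n^{O(n)}$. We also
give the necessary and sufficient condition on the utility weights in the
static problem. The earlier condition fails on a network of six links.
\end{abstract}

\section{Introduction}

A wireless network that carries voice or video must decide, whenever a
flow asks for a fixed rate, whether the request can be met without harming
the flows already accepted. Interference makes this difficult. The answer
depends on the capacity region, which may have exponentially many facets
and which no single link can see.

Jaramillo and Ying \cite{JY} proposed to let the network find the answer
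by running. Each link has a utility that is linear up to the requested
rate $\bar x$ and flat afterwards, with slope $u$ for existing flows and
$u_n$ for the new link $n$. Their Theorem~1 states that if
\begin{equation}\label{jy}
 u_n<u\min_l \bar c_l/\bar c_n ,
\end{equation}
where $\bar c_l$ is the success probability of link $l$, then utility
maximization leaves $\bar x$ to the existing flows and gives link $n$ the
largest compatible rate $\hat x\le\bar x$. Their Theorem~2 concerns the
running network with step size $\epsilon$, and bounds these rates from
below by
\[
 \bar x-\frac{B\epsilon}{u}-\frac{u_n}{u}(\bar x-\hat x)
 \qquad\text{and}\qquad \hat x-\frac{B\epsilon}{u_n}
\]
for a constant $B$. For every fixed choice of parameters, these bounds
allow a loss that grows linearly in time. We remove the error terms.

Our contributions are the following.
\begin{enumerate}
\item We show that \eqref{jy} is not sufficient for general interference,
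and we replace it by a necessary and sufficient condition
(Theorem~\ref{static}).
\item We let the queues count transmission attempts. Under the corrected
condition and for small enough $\epsilon$, the long-run rates are then
\emph{exactly} the desired ones, and the error in expected deliveries is
bounded uniformly in time (Theorem~\ref{main}). The proof uses a convex
Lyapunov function whose drift has no additive constant. The resulting
utility bound also holds for arbitrary time-varying demands
(Lemma~\ref{gap}).
\item With explicit parameters that depend only on $n$, no existing flow
is ever throttled, and the new link is throttled at some time if and only
if its request is infeasible (Theorem~\ref{universal}). Corollaries treat
several requests, unknown $n$, and unknown channel means.
\end{enumerate}
As in \cite{JY}, the allocator is local, while the scheduler solves a
global max-weight problem in each slot. Our parameters are very large.
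Section~\ref{limits} shows that, for general interference, the ratio of
the weights must be about as large as we take it, and so must $1/\epsilon$
when demands vary in time.

\section{Related Work}

Max-weight scheduling is due to Tassiulas and Ephremides \cite{TE}.
Combined with flow control, it gives the drift-plus-penalty method, whose
utility gap is $O(\epsilon)$ with queues of size $O(1/\epsilon)$
\cite{Neely}, also for arbitrary traffic \cite{Universal}. A unique
Lagrange multiplier and a polyhedral dual function allow smaller buffers
\cite{SN}. For deterministic problems with a finite decision set, which is
the setting closest to ours, the same assumptions give an error of
$O(\epsilon+1/T)$ over $T$ slots after a transient \cite{SHN}. The term of
order $\epsilon$ remains in all these bounds.

Yu and Neely \cite{YN} obtain an $O(1/T)$ gap with bounded queues by
adding a proximal term. Their links have fixed capacities. Under
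interference, their step would become a quadratic program over the
capacity region. Constant regret with a first-order method is also known
in the different setting of online resource allocation \cite{LZ}.

Our analysis is related to boundedness theorems for greedy dynamics: the
perceptron cycling theorem \cite{BL} and its quantitative versions
\cite{AH,Harks}, error diffusion on polytopes \cite{Adler}, and the bound
on the distance between max-weight and its fluid model \cite{STG}.
Lemma~\ref{queues} is a result of this kind, and we claim no novelty for
boundedness itself. The idea of treating faces of different dimensions at
different scales comes from this literature, in particular from
\cite{Adler,STG}. Theorem~\ref{static} is an instance of the exact penalty
principle \cite{Bertsekas}.

We know of no earlier proof that max-weight with threshold flow control
has zero utility gap at a fixed step size, for all demands, including
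degenerate ones.

\section{System Model}

There are $n=L+1\ge2$ links. The links in $\cL=\{1,\dots,L\}$ carry
existing flows, and link $n$ asks to be admitted. The set
$\cS\subseteq\{0,1\}^n$ of feasible schedules contains the unit vectors
$e_l$ and is closed under switching links off. The independent sets of a
conflict graph are one example. We write $P$ for the convex hull of $\cS$
and $\|\cdot\|$ for the Euclidean norm.

An attempt on link $l$ in slot $t$ succeeds if $c_l(t)=1$. The channel
vectors are independent across slots, $c_l(t)$ is Bernoulli with mean
$\bar c_l>0$, and it is not known before the attempt. Sources always have
packets to send. Link $l$ knows $\bar c_l$, except in
Corollary~\ref{learn}.

Link $l$ asks for a rate $\bar x_l\le\bar c_l$, that is, for a fraction
$\rho_l=\bar x_l/\bar c_l$ of the slots. We call $\rho$ the \emph{demand}.
A rate vector $x$ is in the capacity region when $(x_l/\bar c_l)_l\in P$.
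The existing flows are \emph{feasible} if $(\rho_1,\dots,\rho_L,0)\in P$.
In that case we define
\begin{align*}
 \hat\rho&=\max\{r\le\rho_n:(\rho_1,\dots,\rho_L,r)\in P\},\\
 \rho^*&=(\rho_1,\dots,\rho_L,\hat\rho),\qquad x_l^*=\bar c_l\rho_l^* .
\end{align*}
The goal is to deliver $x^*$: the rate $\bar x_l$ to each $l\in\cL$, and
$\hat x=\bar c_n\hat\rho$ to the new link.

\section{Optimization Framework}

Link $l$ has utility $u_l\min\{x_l,\bar x_l\}$, with $u_l>0$. Put
$w_l=u_l\bar c_l/\epsilon$. After scaling by $1/\epsilon$, utility
maximization becomes
\begin{equation}\label{opt}
 \Psi(\rho)=\max\{w\cdot r:\ r\in P,\ r\le\rho\}.
\end{equation}

The polytope $P$ is full-dimensional and closed downwards in the
nonnegative orthant. Hence each facet other than $r_l\ge0$ has the form
$\alpha\cdot r\le\beta$ with $\alpha\ge0$. For $l\in\cL$ define
\[
 \kappa_l=\max\{\alpha_l/\alpha_n:\ \alpha\cdot r\le\beta
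 \text{ is such a facet},\ \alpha_n>0\}.
\]
Every facet has a normal whose entries are, up to sign, $L\times L$ minors
of a matrix with entries in $\{0,\pm1\}$. Hadamard's inequality therefore
gives $\kappa_l\le L^{L/2}$.

Suppose that the existing flows are feasible. If $\hat\rho<\rho_n$, some
facet with $\alpha_n>0$ is tight at $\rho^*$. With
$\lambda_l=\alpha_l/\alpha_n\in[0,\kappa_l]$, it reads
\begin{equation}\label{mult}
 r_n-\hat\rho\le\sum_{l\in\cL}\lambda_l(\rho_l-r_l)
 \quad\text{for all } r\in P .
\end{equation}
If $\hat\rho=\rho_n$, we set $\lambda=0$. For $\delta\in\mathbb R^n$, let
$\sigma(\delta)=\delta_n+\sum_{l\in\cL}\lambda_l\delta_l$, so that
\begin{equation}\label{ident}
 w\cdot\delta=w_n\sigma(\delta)
 +\sum_{l\in\cL}(w_l-\lambda_lw_n)\delta_l .
\end{equation}

\section{The Admission Control Problem}

We describe the algorithm in Section~\ref{alg}, state its convergence
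properties in Section~\ref{conv}, and apply them in Section~\ref{sol}.

\subsection{Scheduler and Resource Allocator}\label{alg}

Link $l$ keeps a counter $q_l(t)\ge0$ of tokens, and one token pays for
one attempt. Given demands $\rho(t)\in[0,1]^n$, which are constant unless
we say otherwise, the network runs
\begin{align*}
 s(t)&\in\arg\max_{s\in\cS}\ q(t)\cdot s,\\
 a_l(t)&=\rho_l(t)\,\mathbf 1\{q_l(t)<w_l\},\\
 b_l(t)&=s_l(t)\,\mathbf 1\{q_l(t)+a_l(t)\ge1\},\\
 q(t+1)&=q(t)+a(t)-b(t).
\end{align*}
Ties are broken by any fixed rule. Link $l$ transmits when $b_l(t)=1$. We
call $w_l$ its \emph{threshold}, and say that it is \emph{blocked} when
$q_l(t)\ge w_l$. We assume $0\le q_l\le w_l+1$ initially, and the update
preserves this.

The max-weight rule and the threshold rule are those of \cite{JY}. The
change is that tokens arrive deterministically and are spent on attempts,
whether or not these succeed. Lemma~\ref{packets} shows why a change is
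needed.

Let $A_l(T)$, $B_l(T)$ and $D_l(T)$ be the sums over $0\le t<T$ of
$a_l(t)$, $b_l(t)$ and $c_l(t)b_l(t)$. Thus $D_l(T)$ counts delivered
packets, and
\begin{equation}\label{balance}
 B(T)=A(T)+q(0)-q(T),\qquad B(T)/T\in P .
\end{equation}
The process $D_l(T)-\bar c_lB_l(T)$ is a martingale with increments
bounded by one. When the demands do not depend on the channel history,
$B(T)$ is deterministic, so $E[D_l(T)]=\bar c_lB_l(T)$.

\subsection{Convergence Analysis}\label{conv}

Throughout, let
\[
 K=(3\sqrt n)^{n+1}.
\]
The $O(\epsilon)$ gap in the usual analysis comes from the second-order
term in the drift of $\frac12\|q\|^2$. We remove this term by a bounded
change of the Lyapunov function. The new function has a subgradient that
lies \emph{on} every nearby hyperplane across which a decision changes.

\begin{lemma}\label{lyap}
Let $R,M>0$, and let $\cH$ be a finite family of hyperplanes
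$\{y:h\cdot y=mM\}$ with $h\in\{0,\pm1\}^n\setminus\{0\}$ and
$m\in\mathbb Z$. Assume that $M\ge KR$, or that every $m$ is zero. Then
there are maps $V:\mathbb R^n\to\mathbb R$ and
$y:\mathbb R^n\to\mathbb R^n$ such that, for all $z,z'$:
\begin{enumerate}
\item[(i)] $0\le V(z)-\frac12\|z\|^2\le K^2R^2/(18n)$.
\item[(ii)] $V(z)-V(z')\le y(z)\cdot(z-z')$.
\item[(iii)] If $\|z'-z\|\le R$, then for each hyperplane of $\cH$,
$h\cdot z'\ge mM$ implies $h\cdot y(z)\ge mM$, and likewise with $\le$.
\eos
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{A}. For a set $\cJ$ of links, let $z_\cJ$ be
the vector $z$ with its coordinates outside $\cJ$ set to zero.

\begin{lemma}\label{queues}
Suppose that $\rho_\cJ(t)\in P$ and $\|q(t)-q_\cJ(t)\|\le Q$ for
$t_1\le t<t_2$. Then, for any thresholds, possibly infinite or
time-varying,
\[
 \|q_\cJ(t_2)\|^2\le\|q_\cJ(t_1)\|^2+\frac{K^2(\sqrt n+Q)^2}{9n}.
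\]
\eos
\end{lemma}

We call the thresholds \emph{regular} if they are positive integer
multiples of a common number $M\ge\sqrt n\,K$. For fixed ratios
$w_1:\dots:w_n$ given by integers, this is an explicit upper bound on
$\epsilon$.

\begin{lemma}\label{gap}
Let the thresholds be regular. For every sequence of demands in $[0,1]^n$
and all $t_1\le t_2$,
\begin{multline}\label{gapa}
 \sum_{t=t_1}^{t_2-1}\big[\Psi(\rho(t))-w\cdot a(t)\big]\\
 \le\frac{\|q(t_1)\|^2-\|q(t_2)\|^2}{2}+\frac{K^2}{18},
\end{multline}
and
\begin{equation}\label{gapb}
 \sum_{t=t_1}^{t_2-1}\big[\Psi(\rho(t))-w\cdot b(t)\big]\le\|w\|^2 .
\end{equation}
\eos
\end{lemma}

Both lemmas are proved in Appendix~\ref{B}. The bound \eqref{gapb} does
not depend on the length of the interval, so the utility gap per slot is
zero in the long run.

\subsection{Solution to the Admission Control Problem}\label{sol}

We begin with the static problem.

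\begin{theorem}\label{static}
The vector $\rho^*$ is the unique solution of \eqref{opt}, for every
demand under which the existing flows are feasible, if and only if
\begin{equation}\label{cond}
 \kappa_lu_n\bar c_n<u_l\bar c_l\quad\text{for all }l\in\cL ,
\end{equation}
that is, $\kappa_lw_n<w_l$ for all $l\in\cL$. \eos
\end{theorem}
\begin{IEEEproof}
Assume \eqref{cond}. Let $r$ be feasible for \eqref{opt}, and put
$\delta=\rho^*-r$. Then $\delta_l\ge0$ for $l\in\cL$. Also
$\sigma(\delta)\ge0$, by \eqref{mult} if $\hat\rho<\rho_n$ and by
$r_n\le\rho_n$ otherwise. All coefficients in \eqref{ident} are positive,
so $w\cdot\delta\ge0$, with equality only for $\delta=0$.

Now let $w_l\le\kappa_lw_n$ for some $l$. Take $r$ in the relative
interior of a facet that attains $\kappa_l$, and let
$\rho=(r_1,\dots,r_L,1)$. Then $\rho^*=r$. For small $\theta>0$, the point
$r+\theta(\kappa_le_n-e_l)$ stays in the facet and is at most $\rho$. It
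changes the objective by $\theta(\kappa_lw_n-w_l)\ge0$.
\end{IEEEproof}

If all facet normals are $0/1$ vectors, then $\kappa_l\le1$ and
\eqref{jy} implies \eqref{cond}. This covers perfect conflict graphs and
node-exclusive interference \cite{GLS}.

In general, however, Theorem~1 of \cite{JY} is false. Let $m\ge2$, and let
the conflict graph be a cycle of length $2m+1$ together with a hub
adjacent to the whole cycle. Put the new link on the cycle, and take
$\bar c_l=1$ and $\bar x_l=1/3$ for all $l$. The existing links form a
3-colorable graph, so they are feasible. Every schedule satisfies the
wheel inequality \cite{GLS}
\[
 \sum_{l\in\text{cycle}}r_l+m\,r_{\text{hub}}\le m ,
\]
which gives $\hat x=0$. Now use each of the $2m+1$ rotations of a maximum
independent set of the cycle for a fraction $1/(3m)$ of the time, and give
the remaining time to the hub. Every link on the cycle gets $1/3$, and the
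hub gets $1/3-1/(3m)$. The utility changes by $u_n/3-u/(3m)$. So for
$u/m<u_n<u$, condition \eqref{jy} holds but the optimum takes rate from an
existing flow. The argument in \cite{JY} compares only allocations that
differ by an exchange between two schedules, and it misses this one.

Our main result is that the running network attains the static optimum
exactly.

\begin{theorem}\label{main}
Let the thresholds be regular.
\begin{enumerate}
\item[(a)] Assume \eqref{cond}. There is a constant $C$, depending only on
$\cS$ and $w$, such that for every demand under which the existing flows
are feasible, and every initial state,
\[
 \big|E[D_l(T)]-x_l^*T\big|\le C\quad\text{for all $l$ and $T$}.
\]
Moreover, $D_l(T)/T\to x_l^*$ almost surely.
\item[(b)] If $w_l<\kappa_lw_n$ for some $l\in\cL$, there is a demand
under which the existing flows are feasible but lose a positive total rate
in the long run. \eos
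\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Put $\delta=T\rho^*-B(T)$. By \eqref{balance},
$\delta_l\ge-(w_l+1)$ for $l\in\cL$. If $\hat\rho<\rho_n$, then
$\sigma(\delta)\ge0$ by \eqref{mult} applied to $B(T)/T$. Otherwise
$\sigma(\delta)=\delta_n\ge-(w_n+1)$. Since
$\Psi(\rho)\ge w\cdot\rho^*$, inequality \eqref{gapb} gives
$w\cdot\delta\le\|w\|^2$.

The coefficients in \eqref{ident} are at most $\max_l w_l$, and at least
$\min\{w_n,\min_{l\in\cL}(w_l-\kappa_lw_n)\}>0$. Thus a positive
combination of $\sigma(\delta),\delta_1,\dots,\delta_L$ is bounded above,
and each of these numbers is bounded below. Hence all of them are bounded,
and so is $\delta_n$. Both claims follow from the martingale property of
$D_l-\bar c_lB_l$ and the strong law for martingales with bounded
increments.

(b) The demand in the proof of Theorem~\ref{static} now has
$\Psi(\rho)>w\cdot\rho^*$. By \eqref{balance} and \eqref{gapb}, every
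limit point of $B(T)/T$ solves \eqref{opt}. The solutions form a compact
set. None has $r_l=\rho_l$ for all $l\in\cL$, since that would force
$r_n\le\hat\rho$. So the total rate of the existing flows stays bounded
away from $\sum_{l\in\cL}\bar x_l$ in the limit.
\end{IEEEproof}

Regularity serves to make the bound on $\epsilon$ explicit. For arbitrary
fixed slopes $u_l$, Lemma~\ref{gap} and Theorem~\ref{main} hold for all
sufficiently small $\epsilon$, as explained at the end of
Appendix~\ref{A}.

Condition \eqref{cond} involves the capacity region through $\kappa_l$.
The next theorem removes this dependence and strengthens the protection.

\begin{theorem}\label{universal}
Let $w_n=M\ge\sqrt n\,K$, and for $l\in\cL$ let $w_l\ge KM$ be an integer
multiple of $M$. Suppose that the counters were empty at some time
$t_0\le0$, and that from then until slot $0$ the demands were in $P$, with
zero demand at link $n$. From slot $0$ on, let the demand be constant,
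with the existing flows feasible. Then:
\begin{enumerate}
\item[(a)] No link $l\in\cL$ is ever blocked, and
$|E[D_l(T)]-\bar x_lT|\le KM$ for all $T$.
\item[(b)] $-2M\le E[D_n(T)]-\hat xT\le K^2M$ for all $T$.
\item[(c)] If $\hat x=\bar x_n$, link $n$ is never blocked. Otherwise it
is blocked in some slot $t\le2K^2M/(\rho_n-\hat\rho)$. \eos
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We prove the bounds for $B_l(T)$, which suffices because $\bar c_l\le1$.

(a) Lemma~\ref{queues} with $\cJ=\cL$ and $Q=M+1$ gives
\begin{equation}\label{oldq}
 \|q_\cL(t)\|\le\frac{K(\sqrt n+M+1)}{3\sqrt n}<KM .
\end{equation}
So no existing link is blocked, and
$B_l(T)-\rho_lT=q_l(0)-q_l(T)$.

(b) Use $\Psi(\rho)\ge w\cdot\rho^*$ in \eqref{gapa}. The terms of the
existing links cancel, and for $0\le t_1\le t_2$ we get
\begin{equation}\label{newq}
 \sum_{t=t_1}^{t_2-1}[\hat\rho-a_n(t)]
 \le\frac{\|q(t_1)\|^2-\|q(t_2)\|^2+K^2/9}{2M}.
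\end{equation}
Lemma~\ref{queues}, applied to all links with $Q=0$, gives
$\|q(0)\|\le K/3$. Also $q_n(0)=0$. Hence
\[
 B_n(T)\ge\hat\rho T-\frac{K^2}{9M}-(M+1)\ge\hat\rho T-2M .
\]
If $\hat\rho=\rho_n$, then $B_n(T)\le\hat\rho T$. Otherwise \eqref{mult},
\eqref{oldq} and $\|\lambda\|\le\sqrt L\,L^{L/2}\le K$ give
\[
 B_n(T)-\hat\rho T\le\sum_{l\in\cL}\lambda_lq_l(T)\le K^2M .
\]

(c) If $\hat x=\bar x_n$, all demands are in $P$, so $\|q(t)\|\le K/3<M$
at all times. Otherwise, suppose that link $n$ is not blocked in slots
$0,\dots,T-1$. Then
\[
 \rho_nT=B_n(T)+q_n(T)\le\hat\rho T+K^2M+M+1,
\]
so $T\le2K^2M/(\rho_n-\hat\rho)$.
\end{IEEEproof}

The new link therefore has a local test: reject the request when its
counter reaches $M$. The test never rejects a feasible request, even on
the boundary of the capacity region, and it rejects every infeasible one
in finite time. If the link keeps running, $\bar c_nB_n(T)/T$ is within
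$K^2M/T$ of $\hat x$.

We close with three extensions. In the first, any number of links may have
infeasible requests, and they are served in order of priority.

\begin{corollary}\label{lex}
For $\rho\in[0,1]^n$, define $\rho^*_j$ recursively as the largest
$r\le\rho_j$ with $(\rho^*_1,\dots,\rho^*_{j-1},r,0,\dots,0)\in P$. If the
thresholds are regular and $w_l>L^{L/2}\sum_{j>l}w_j$ for all $l$, then
$E[D_l(T)]-\bar c_l\rho_l^*T$ is bounded in $T$ for every $l$. \eos
\end{corollary}
\begin{IEEEproof}
Let $\delta=T\rho^*-B(T)$. Apply \eqref{mult} to the network of links
$1,\dots,j$ with demands $(\rho_1^*,\dots,\rho_{j-1}^*,\rho_j)$. As in
Theorem~\ref{main}, this gives $\lambda_{jl}\in[0,L^{L/2}]$ such that
\[
 \sigma_j=\delta_j+\sum_{l<j}\lambda_{jl}\delta_l\ge-(w_j+1).
\]
Define $\mu_l=w_l-\sum_{j>l}\lambda_{jl}\mu_j$ for $l=n,\dots,1$. By
induction, $0<\mu_l\le w_l$. By \eqref{gapb},
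$\sum_j\mu_j\sigma_j=w\cdot\delta\le\|w\|^2$. So every $\sigma_j$ is
bounded, and hence so is every $\delta_j$.
\end{IEEEproof}

In the other two extensions, the existing links have infinite thresholds.
Inequality \eqref{newq} still holds on every interval on which link $n$
has a constant threshold $M\ge\sqrt n\,K$. Indeed, on a finite interval,
large multiples of $M$ produce the same trajectory as infinite thresholds.

\begin{corollary}
Let the existing flows be feasible and have infinite thresholds, and let
the counters start empty. Let link $n$ use a nondecreasing threshold
$M(t)\to\infty$ with values in $\{1,2,4,\dots\}$. Then
$|E[D_l(T)]-x_l^*T|=O(M(T))$ for every $l$, however slowly $M(t)$ grows.
No link needs to know $n$. \eos
\end{corollary}
\begin{IEEEproof}
As in \eqref{oldq}, $\|q_\cL(T)\|\le KM(T)$. This gives the claim for
$l\in\cL$, and the upper bound for link $n$ follows as in
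Theorem~\ref{universal}. For the lower bound, add \eqref{newq} over the
successive periods with constant thresholds $M_1<M_2<\cdots$, starting
from the first that is at least $\sqrt n\,K$. Since $1/M_j$ decreases,
every term $\|q\|^2$ but the first has a negative total coefficient. Also
$\sum_j1/M_j<\infty$. So $A_n(T)\ge\hat\rho T-O(1)$, and it remains to
subtract $q_n(T)\le M(T)+1$.
\end{IEEEproof}

\begin{corollary}\label{learn}
Let all $\bar x_l>0$, let the existing flows be feasible and have infinite
thresholds, and let $w_n=M\ge\sqrt n\,K$. Suppose that link $l$ does not
know $\bar c_l$ and uses $\rho_l(t)=\bar x_l/\hat c_l(t)$. Here
$\hat c_l(t)$ is $(D_l(t)+t^{2/3})/B_l(t)$ clipped to $[\bar x_l,1]$, and
it is $1$ if $B_l(t)=0$. Then $D_l(T)/T\to x_l^*$ almost surely for every
$l$. \eos
\end{corollary}
\begin{IEEEproof}
By Azuma's inequality and the Borel--Cantelli lemma, almost surely
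$|D_l(t)-\bar c_lB_l(t)|\le t^{2/3}$ for all large $t$. From then on,
$\bar x_l\le\rho_l(t)\le\rho_l$, so $q_\cL$ is bounded by
Lemma~\ref{queues}. For $l\in\cL$ it follows that $B_l(t)$ grows linearly.
Hence $\rho_l(t)\to\rho_l$ and $B_l(T)/T\to\rho_l$.

For large $t$, the vector
$(\rho_1(t),\dots,\rho_L(t),\min\{\rho_n(t),\hat\rho\})$ is in $P$. So
\eqref{newq} holds with $\min\{\rho_n(t),\hat\rho\}$ in place of
$\hat\rho$. If $\hat\rho>0$, then $B_n(t)$ grows linearly,
$\rho_n(t)\to\rho_n$, and $\liminf B_n(T)/T\ge\hat\rho$. If $\hat\rho=0$,
this bound is trivial. Finally, each limit point of $B(T)/T$ is in $P$, is
at most $\rho$, and agrees with $\rho$ on $\cL$. Its last coordinate is
therefore at most $\hat\rho$.
\end{IEEEproof}

\section{Limits of the Approach}\label{limits}

We first show that no better analysis of the allocator in \cite{JY} could
give exact rates. The argument is a standard second-moment bound of the
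kind used in \cite{ES}.

\begin{lemma}\label{packets}
Consider two conflicting links with $\bar c_l=1/2$ and $\bar x_l=1/4$, so
that both requests are feasible. Suppose that each link admits packets to
a queue at a conditional mean rate of at most $1/4$ per slot, that packets
leave only when delivered, and that the total backlog never exceeds $Q$.
Under any scheduler, the long-run expected total throughput is at most
$1/2-1/(8Q+4)$. \eos
\end{lemma}

The allocator of \cite{JY}, with bounded arrivals and $u_n\le u$, meets
these assumptions with $Q=O(1+u/\epsilon)$. Its loss is thus at least of
order $\epsilon/u$ as $\epsilon\to0$. The proof is in Appendix~\ref{C}.

Our ratio $w_l/w_n$ and our scale $M$ can both be taken to be
$n^{n/2}2^{O(n)}$. For general interference, neither exponent can be
lowered.

\begin{lemma}\label{lower}
There are numbers $\Gamma_n\ge n^{n/2}2^{-O(n)}$ and, for each large $n$,
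a schedule set on at most $n$ links with the following properties.
\begin{enumerate}
\item[(a)] $\kappa_k\ge\Gamma_n$ for some existing link $k$.
\item[(b)] If all thresholds equal $M$ and $M+2\le\Gamma_n/2$, there is a
sequence of demands in $P$ for which the left side of \eqref{gapb} grows
linearly in $t_2$. \eos
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{D}. These schedule sets need not come from
conflict graphs, and part (b) uses demands that vary in time.

\section{Conclusions}

For backlogged single-hop flows, a max-weight scheduler with local token
counters solves the admission control problem exactly at finite parameter
values. Existing flows keep their rates, the new link obtains its residual
rate, and, with known channel means, the errors in expected deliveries are
bounded for all time. The realized deliveries still carry the martingale
noise of the channel. We do not know whether a scale $M$ that is
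polynomial in $n$ suffices when the demands are constant.

\appendices
\section{Proof of Lemma \ref{lyap}}\label{A}

A \emph{flat} is either $\mathbb R^n$ or a nonempty intersection of
members of $\cH$. A flat $X$ of codimension $k\ge1$ is the intersection of
$k$ members with independent normals. Let $G$ be the $k\times n$ matrix of
these normals, chosen to minimize $\Delta_X=\sqrt{\det GG^{\mathsf T}}$.
Put $\Delta_{\mathbb R^n}=1$. Integrality and Hadamard's inequality give
$1\le\Delta_X\le n^{k/2}$. Define
\[
 r_X=\frac{R(3\sqrt n)^k}{\Delta_X},\qquad\text{so that}\quad
 R\le r_X\le\frac{KR}{3\sqrt n}.
\]
Let
\begin{align*}
 V(z)&=\max_X\max_{y\in X}
 \Big\{z\cdot y-\tfrac12\|y\|^2+\tfrac12r_X^2\Big\}\\
 &=\tfrac12\|z\|^2+\tfrac12\max_X\big\{r_X^2-\mathrm{dist}(z,X)^2\big\}.
\end{align*}
The second expression gives (i), because $\mathbb R^n$ is a flat. Fix $z$
and a maximizing flat $X$, and let $y=y(z)$ be the projection of $z$ onto
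$X$. Using the same pair $(X,y)$ in the first expression for $V(z')$ gives
(ii). Comparing $X$ with $\mathbb R^n$ gives $\|z-y\|\le r_X$.

For (iii), let $H\in\cH$ have normal $h$ and offset $mM$. There is nothing
to prove if $y\in H$, so let $g=|h\cdot y-mM|>0$. If $\|z'-z\|\le R$, then
$|h\cdot(z'-y)|\le2\sqrt n\,r_X$. It is therefore enough to show that
$g>2\sqrt n\,r_X$, since $z'$ and $y$ then lie strictly on the same side
of $H$.

\emph{Case 1: $X'=X\cap H$ is nonempty.} Then $X'$ is a flat of
codimension $k+1$. Let $p\in(0,\sqrt n]$ be the length of the component of
$h$ orthogonal to the rows of $G$. Appending $h$ to $G$ shows that
$\Delta_{X'}\le p\Delta_X$, and hence $p\,r_{X'}\ge3\sqrt n\,r_X$. By
Pythagoras' theorem,
\[
 \mathrm{dist}(z,X')^2=\mathrm{dist}(z,X)^2+g^2/p^2 .
\]
The maximality of $X$ gives $r_X^2\ge r_{X'}^2-g^2/p^2$. Therefore
\[
 g^2\ge p^2r_{X'}^2-p^2r_X^2\ge8n\,r_X^2 .
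\]

\emph{Case 2: $X\cap H$ is empty.} This cannot happen if all hyperplanes
pass through the origin, so $M\ge KR$. Here $h=G^{\mathsf T}\nu$ for some
vector $\nu$. Let $G_0$ be a nonsingular $k\times k$ submatrix of $G$. By
Cramer's rule, $(\det G_0)\nu$ is an integer vector. So is $Gy/M$. Thus
$g$ is a positive integer multiple of $M/|\det G_0|$. The Cauchy--Binet
formula gives $|\det G_0|\le\Delta_X$, and so
\[
 g\ge\frac{M}{\Delta_X}\ge\frac{R(3\sqrt n)^{n+1}}{\Delta_X}
 \ge3\sqrt n\,r_X .
\]
This proves the lemma. \hfill$\blacksquare$

The offsets matter only in Case 2. Suppose instead that they are arbitrary
fixed real numbers divided by $\epsilon$. For each of the finitely many
disjoint pairs $(X,H)$, the value of $g$ is then a positive constant
divided by $\epsilon$, while $r_X$ does not depend on $\epsilon$. So the
lemma holds for all small $\epsilon$. The proofs of Lemma~\ref{gap} and
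Theorem~\ref{main} then apply unchanged, once $\epsilon$ is also small
enough that every $w_l\ge K$.

\section{Proofs of Lemmas \ref{queues} and \ref{gap}}\label{B}

In both proofs $R\ge1$, and $\cH$ contains every hyperplane $h\cdot y=0$
with $h\in\{0,\pm1\}^n\setminus\{0\}$. For $z\ge0$ and $y=y(z)$, property
(iii) has two consequences.
\begin{enumerate}
\item[(F1)] $y\ge0$, and $y_l=0$ whenever $z_l<1$. To see this, take
$h=e_l$, first with $z'=z$ and then with $z'=z-z_le_l$.
\item[(F2)] If $\|q(t)-z\|\le R$, then $y\cdot s(t)\ge y\cdot r$ for all
$r\in P$. To see this, take $z'=q(t)$ and $h=s(t)-s$ for each
$s\in\cS\setminus\{s(t)\}$.
\end{enumerate}
We also use that $\|q(t+1)-q(t)\|\le\sqrt n$, and that $b_l(t)\ne s_l(t)$
implies $q_l(t+1)<1$.

\begin{IEEEproof}[Proof of Lemma \ref{queues}]
Use only the hyperplanes through the origin, with $R=\sqrt n+Q$. Let
$y=y(q_\cJ(t+1))$. Since $\|q(t)-q_\cJ(t+1)\|\le R$, fact (F2) applies. By
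(F1), $y\ge0$, and $y_l=0$ if $l\notin\cJ$ or $b_l(t)\ne s_l(t)$. Hence,
by (ii),
\begin{align*}
 V(q_\cJ(t+1))-V(q_\cJ(t))&\le y\cdot(a(t)-s(t))\\
 &\le y\cdot(\rho_\cJ(t)-s(t))\le0 .
\end{align*}
Summing over $t$ and using (i) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{gap}]
Add the hyperplanes $y_l=w_l$ to $\cH$, and take $R=\sqrt n$. Regularity
allows us to apply Lemma~\ref{lyap}. Let $y=y(q(t+1))$, and let $r$ attain
$\Psi(\rho(t))$. By (F1) and (F2),
\[
 y\cdot r\le y\cdot s(t)=y\cdot b(t).
\]
Next, apply (iii) with $z'=q(t)$. If $q_l(t)<w_l$, then $y_l\le w_l$ and
$a_l(t)=\rho_l(t)\ge r_l$. Otherwise $y_l\ge w_l$ and $a_l(t)=0\le r_l$.
In both cases $(w_l-y_l)r_l\le(w_l-y_l)a_l(t)$. Adding these inequalities
and using (ii), we get
\begin{align*}
 \Psi(\rho(t))&=y\cdot r+(w-y)\cdot r\\
 &\le w\cdot a(t)-y\cdot(q(t+1)-q(t))\\
 &\le w\cdot a(t)+V(q(t))-V(q(t+1)).
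\end{align*}
Summing over $t$ and using (i) gives \eqref{gapa}. Adding
$w\cdot(q(t_2)-q(t_1))$ to both sides bounds the left side of
\eqref{gapb} by
\[
 \tfrac12\|w-q(t_1)\|^2-\tfrac12\|w-q(t_2)\|^2+K^2/18 .
\]
This is at most $\|w\|^2$, because $|w_l-q_l(t_1)|\le w_l$ and
$K\le\|w\|$.
\end{IEEEproof}

\section{Proof of Lemma \ref{packets}}\label{C}

In a given slot, let $Z$ be the total backlog and $N$ the number of
admitted packets. Let $c$ be the channel state of the scheduled link, or
of link 1 if none is scheduled. Then $c$ is Bernoulli with mean $1/2$,
independent of the past and of $N$. Let $I=1$ if $c=1$ and no packet is
delivered, and $I=0$ otherwise. The next backlog is $Z'=Z+N-c+I\ge0$, and
\[
 Z'^2-Z^2=2Z(N-c)+(N-c)^2+I(2Z'-I).
\]
The conditional mean of $c-N$ is nonnegative, so
$E[Z(c-N)]\le Q\,E[c-N]$. Also $E[(N-c)^2]\ge1/4$ and $I(2Z'-I)\ge-I$. Let
$J$ be the expected sum of $I$ over $T$ slots. The expected sum of $c-N$
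is at most $J+Q$. Summing over the slots gives
\[
 Q^2\ge-2Q(J+Q)+T/4-J .
\]
Thus $\liminf J/T\ge1/(8Q+4)$. The expected number of deliveries is
$T/2-J$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lower}}\label{D}

Alon and V\~u \cite{AV} proved that there is an invertible $L\times L$
matrix $G$ with entries in $\{0,1\}$ whose inverse has an entry of
absolute value $\Gamma_n\ge L^{L/2}2^{-O(L)}$. Let $g=G^{-1}e_i$ be the
column containing this entry. The hyperplane $\sum_{l\le L}g_lr_l-r_n=0$
is affinely spanned by $0/1$ points, namely the origin and the rows of the
matrix $(G\ \,e_i)$.

Delete the coordinates with zero coefficient, and replace $r_l$ by $1-r_l$
where the coefficient is negative. The result is a hyperplane
$\alpha\cdot r=\beta$, still spanned by $0/1$ points, in which all
$\alpha_l>0$, and $\alpha_j=1$ and $\alpha_k=\Gamma_n$ for two links
$j\neq k$. Let $\cS$ consist of the $0/1$ vectors with
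$\alpha\cdot s\le\beta$. It contains each $e_l$, since otherwise all the
spanning points would have $r_l=0$. The hyperplane defines a facet $F$ of
$P$. Taking $j$ as the new link proves (a).

For (b), choose $\rho^0$ in the relative interior of $F$, and a vertex $v$
of $F$ with $v_j=0$. Note that $\rho^0_j>0$. There is $\eta>0$ such that
$\max_{r\in F}\xi\cdot(r-\rho^0)\ge\eta\|\xi\|$ for all $\xi\perp\alpha$.
Let $\theta=\min\{\eta,1\}/(8n)$, and define the demands as follows.
\begin{itemize}
\item If $s(t)\notin F$, or if $s_j(t)=1$ and $q_j(t)<1$, let
$\rho(t)=v$. In this case $b(t)\notin F$.
\item Otherwise let $\rho(t)=(1-\theta)s(t)+\theta\rho^0$.
\end{itemize}
All these demands are in $F$. The dynamics are deterministic, so the
sequence can be fixed in advance.

Call a slot \emph{clean} if $a(t)=\rho(t)$ and $b(t)\in F$. In a clean
slot the second rule applies, $b(t)=s(t)$, and
$q(t+1)=q(t)+\theta(\rho^0-s(t))$. Write $q=\tau\alpha+\xi$ with
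$\xi\perp\alpha$. Since $s(t)$ maximizes $\xi(t)\cdot r$ over $F$, a clean
slot gives
\[
 \|\xi(t+1)\|^2\le\|\xi(t)\|^2-2\theta\eta\|\xi(t)\|+\theta^2n .
\]
So $\|\xi\|^2$ falls by at least $\theta\eta/8$ when $\|\xi\|\ge1/8$. Also
$\xi$ moves by at most $\theta\sqrt n\le1/8$. As $q$ is bounded, in any
run of clean slots we have $\|\xi\|\le1/4$ after a bounded number of
slots. From then on, $q_k\le M+1$ gives $\tau\le(M+5/4)/\Gamma_n$, and so
$q_j\le\tau+1/4<1$. In each further clean slot we must therefore have
$s_j(t)=0$, and $q_j$ increases by $\theta\rho^0_j$. Hence runs of clean
slots have bounded length.

The quantities $\alpha\cdot(\rho(t)-a(t))$ and $\beta-\alpha\cdot b(t)$
are nonnegative and take finitely many values. In a slot that is not
clean, at least one is positive. Their difference is
$\alpha\cdot(q(t)-q(t+1))$, whose partial sums are bounded. So the partial
sums of both grow linearly, and the same is true of
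$w\cdot(\rho(t)-a(t))$. Since $\Psi(\rho(t))=w\cdot\rho(t)$ and
$A(T)-B(T)$ is bounded, part (b) follows. \hfill$\blacksquare$

\end{document}
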